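# A Short Convergence Proof for a Stochastic Approximation Method That Computes Bid Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Topaloglu (2008) for computing bid prices in network revenue management. The theorem concerns a smoothed problem with finitely many bounded itinerary requests, a smooth acceptance function and independent uniform perturbations of the leg capacities. It states that, under the usual step size conditions, the gradient of the expected revenue at the iterates tends to zero with probability one, so that every limit point is stationary. Our main observation is that the revenue lost for lack of capacity depends on the bid prices only through a translation of the perturbations. The required smoothness then follows because two nearby translates of a cube differ by a small volume. The assumptions and conclusions are those of the original theorem, and the proof is self-contained.

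---

A bid price policy puts a price on each flight leg and compares the fare of a requested itinerary with the price of the seats that it would use. Topaloglu (2008) tunes these prices by stochastic gradient ascent on simulated revenue. To obtain useful derivatives, he allows requests to be accepted in part, following Mahajan and van Ryzin (2001), and adds small random amounts to the leg capacities, following van Ryzin and Vulcano (2008). His main theorem is that the gradient of the resulting expected revenue vanishes along the iterates with probability one (w.p.1).

The hard part of the theorem is to show that this gradient is Lipschitz. A small change in the bid prices can change which leg limits a sale, and the sample path-based derivative then jumps. The original proof follows two bid price vectors along the same sample path, lists the ways in which their decisions can be limited differently, bounds the probability of each, and carries these bounds through the derivative recursions.

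In this paper, we avoid that comparison by tracking the *spill*, which is the part of a request that the policy is willing to accept but cannot seat. Consider one request on one leg, with capacity $x$, perturbation $\alpha$ and desired sale $v$. The actual sale is

$$\min\{v,\;x+\alpha\}=v-\max\{0,\;-x-(\alpha-v)\}.$$

The nonsmooth term on the right involves $\alpha$ and $v$ only through $\alpha-v$. We show that the same holds for an entire sequence of requests on any network. Changing the bid prices therefore only translates the cube over which one fixed function is averaged.

The tools that we combine with this observation are known. Describing a constrained system through its net input and a correction that keeps it nonnegative is classical in queueing; see Lindley (1952). Moving a parameter from a sample performance function into a density is the push-out method of Rubinstein (1992). Smoothing by averaging goes back to Steklov, and Yousefian, Nedić and Shanbhag (2012) and Duchi, Bartlett and Wainwright (2012) give Lipschitz bounds for the gradients of uniform averages. Our estimate for cubes is of the kind found in the latter paper. We interchange derivative and expectation by the standard argument in Glasserman (1994), as the original proof does. The final stochastic approximation step is a special case of Proposition 4.1 in Bertsekas and Tsitsiklis (1996). We prove that case directly, using a discrete version of the cubing device that Tao (1997) applies to Barbalat's lemma.

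Later papers develop related methods for other models. Kunnumkal and Topaloglu (2010) consider pricing, Kunnumkal and Topaloglu (2011) consider overbooking, and Chaneton and Vulcano (2011) consider bid prices under customer choice. For the theorem studied here, the only earlier proof that we know is the original one.

This paper makes two contributions. 1) We express the revenue of the smoothed problem as a smooth term minus a translate of a Lipschitz function that does not depend on the bid prices. 2) We use this identity to prove the convergence theorem under its original assumptions, without any of the five lemmas in the original proof.

Section 1 states the smoothed problem. Section 2 describes its sample path-based derivatives and proves the identity. Section 3 gives the algorithm and the convergence theorem, and Section 4 concludes. Two short appendix sections complete the proof.

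## 1 PROBLEM FORMULATION

We use the smoothed model of Topaloglu (2008). The network has a finite set $\mathcal L$ of flight legs with initial capacities $x_1\in\mathbb R_+^{|\mathcal L|}$. Request $t\in\{1,\dots,\tau\}$ offers revenue $r_t$ and asks for $a_{it}$ units of capacity on leg $i$. We write $a_t=\{a_{it}:i\in\mathcal L\}$ and $\mathcal L_t^+=\{i\in\mathcal L:a_{it}>0\}$. The model has three assumptions.

- The requests $\omega=\{(r_t,a_t):t=1,\dots,\tau\}$ satisfy $|r_t|\le B_r$ and $a_{it}\in\{0,\dots,B_a\}$ w.p.1, for finite $B_r$ and $B_a$. Their joint distribution is otherwise arbitrary. After discarding a null set, these bounds hold for every $\omega$.
- The acceptance function $\theta:\mathbb R\to[0,1]$ is differentiable and increases from $0$ at $-\infty$ to $1$ at $+\infty$. Both $\theta$ and its derivative $\dot\theta$ are Lipschitz. In particular, $\dot\theta$ is bounded.
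- The perturbations $\alpha=\{\alpha_{it}:i\in\mathcal L,\ t=1,\dots,\tau\}$ are independent of each other and of $\omega$, and each is uniform on $[0,\epsilon]$ for a fixed $\epsilon>0$. Thus $\alpha$ is uniform on the cube $Q=[0,\epsilon]^d$, where $d=\tau|\mathcal L|$.

Under bid prices $\lambda\in\mathbb R^{|\mathcal L|}$, the policy is willing to accept the fraction $v_t(\lambda)=\theta(r_t-a_t\cdot\lambda)$ of request $t$. With $\alpha_t=\{\alpha_{it}:i\in\mathcal L\}$, the accepted fractions $u_t$ and the remaining capacities $x_t$ are given by

$$u_t=\min\Big\{v_t(\lambda),\ \min_{i\in\mathcal L_t^+}\frac{x_{it}+\alpha_{it}}{a_{it}}\Big\},\qquad x_{t+1}=x_t+\alpha_t-u_t\,a_t. \tag{1}$$

Here and below, an inner minimum or maximum over an empty set is omitted. The total revenue is $R(\lambda,\omega,\alpha)=\sum_{t=1}^\tau r_tu_t$, and the problem is

$$\max_\lambda\ f(\lambda),\qquad\text{where}\quad f(\lambda)=\mathbb E\{R(\lambda,\omega,\alpha)\}. \tag{2}$$

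Recursion (1) keeps $x_t\ge0$ and $0\le u_t\le1$, so $|f|\le\tau B_r$. Moreover, $v_t(\lambda)$ and $\nabla v_t(\lambda)=-\dot\theta(r_t-a_t\cdot\lambda)\,a_t$ are bounded and Lipschitz in $\lambda$, with constants that do not depend on $\omega$. We write $\|\cdot\|$ for the Euclidean norm.

## 2 SAMPLE PATH-BASED DERIVATIVES AND SPILL

This section recalls the step direction of the method and then separates the revenue into a smooth part and a spill part.

### 2.1 COMPUTING THE STEP DIRECTION

Let $p_{it}=1/a_{it}$ if $i\in\mathcal L_t^+$ and $u_t=[x_{it}+\alpha_{it}]/a_{it}$, and let $p_{it}=0$ otherwise. Let $p_t=\{p_{it}:i\in\mathcal L\}$ and $q_t=\mathbf 1(u_t=v_t(\lambda))\,\nabla v_t(\lambda)$. Starting from $\mu_{\tau+1}=\pi_{\tau+1}=0$, compute

$$\mu_t=\mu_{t+1}+[r_t-a_t\cdot\mu_{t+1}]\,p_t,\qquad \pi_t=\pi_{t+1}+[r_t-a_t\cdot\mu_{t+1}]\,q_t. \tag{3}$$

The step direction is the Borel function $s(\lambda,\omega,\alpha)=\pi_1$. These are the recursions of Topaloglu (2008) in vector form, including his conventions at ties. In his notation, component $i$ of $s(\lambda,\omega,\alpha)$ is $\partial_i^\Lambda R_1(x_1,\omega,\alpha,\lambda)$.

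We say that there is a *tie* if, for some $t$, two of the terms compared in (1) are equal. Fix $\lambda$ and $\omega$. Given $\alpha_1,\dots,\alpha_{t-1}$, both $v_t(\lambda)$ and $x_t$ are constants, and the terms $[x_{it}+\alpha_{it}]/a_{it}$ are independent and have densities. Hence there is no tie for almost every $\alpha$.

When there is no tie, continuity ensures that the same terms attain the minima in (1) after small changes in the bid prices and capacities. Then $p_t$ and $q_t$ are the partial gradients of $u_t$ as a function of $(x_t,\lambda)$. Recursion (3) is the chain rule for the corresponding partial gradients $\mu_t$ and $\pi_t$ of $\sum_{t'\ge t}r_{t'}u_{t'}$. Thus, for every $\lambda$ and $\omega$ and almost every $\alpha$, the function $R(\cdot,\omega,\alpha)$ is differentiable at $\lambda$ and

$$s(\lambda,\omega,\alpha)=\nabla_\lambda R(\lambda,\omega,\alpha). \tag{4}$$

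### 2.2 SEPARATING THE SPILL FROM THE REVENUE

Let $D(\lambda)=\{v_t(\lambda)\,a_t:t=1,\dots,\tau\}\in\mathbb R^d$ list the capacities that the policy would consume if seats were unlimited. Like $v_t$, this function depends on $\omega$, and it is bounded and Lipschitz in $\lambda$ uniformly in $\omega$. The following identity is the heart of the proof.

**Lemma 1** *There exist a finite scalar $K$ and, for each $\omega$, a $K$-Lipschitz function $S_\omega:\mathbb R^d\to\mathbb R$ such that, for all $\lambda$ and $\alpha$,*

$$R(\lambda,\omega,\alpha)=\sum_{t=1}^\tau r_t\,v_t(\lambda)-S_\omega(\alpha-D(\lambda)). \tag{5}$$

*If there is no tie, then $S_\omega$ is differentiable at $\alpha-D(\lambda)$.*

**Proof** Let $w_t=v_t(\lambda)-u_t$ be the spill and let $z=\alpha-D(\lambda)$, so that $z_t=\alpha_t-v_t(\lambda)\,a_t$. Subtracting each term of the minimum in (1) from $v_t(\lambda)$ turns (1) into

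$$w_t=\max\Big\{0,\ \max_{i\in\mathcal L_t^+}\frac{-x_{it}-z_{it}}{a_{it}}\Big\},\qquad x_{t+1}=x_t+z_t+w_t\,a_t. \tag{6}$$

This recursion involves $\lambda$ and $\alpha$ only through $z$. We use it to define $w_t(z)$ for all $z\in\mathbb R^d$ and set $S_\omega(z)=\sum_{t=1}^\tau r_tw_t(z)$. This gives (5).

Each $w_t(\cdot)$ is built from affine functions by finitely many linear combinations and maxima, so it is Lipschitz. It depends on $\omega$ only through $(a_1,\dots,a_\tau)$, which takes finitely many values. Hence one Lipschitz modulus $K_0$ serves for all $t$ and $\omega$, and we take $K=\tau B_rK_0$.

If there is no tie in (1), then each maximum in (6) is attained by exactly one term. By continuity, the same terms attain the maxima near $z$, so $S_\omega$ is affine near $z$. $\square$

## 3 ALGORITHM AND CONVERGENCE

The method of Topaloglu (2008) for problem (2) is as follows.

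**Algorithm 1**

**Step 1.** Choose any $\lambda^1\in\mathbb R^{|\mathcal L|}$ and set $k=1$.

**Step 2.** Sample $(\omega^k,\alpha^k)$ and obtain $s^k=s(\lambda^k,\omega^k,\alpha^k)$ from (1) and (3).

**Step 3.** For a step size $\sigma^k$, set $\lambda^{k+1}=\lambda^k+\sigma^ks^k$.

**Step 4.** Replace $k$ with $k+1$ and return to Step 2.

Let $\mathcal F^k$ be the $\sigma$-algebra generated by $\lambda^1$ and the samples from the first $k-1$ iterations. The proposition below is the main theorem of Topaloglu (2008).

**Proposition 1** *Consider the model of Section 1. Suppose that, given $\mathcal F^k$, the sample $(\omega^k,\alpha^k)$ has the distribution of $(\omega,\alpha)$. Suppose also that $\sigma^k$ is $\mathcal F^k$-measurable and that, w.p.1,*

$$\sigma^k\ge0\ \text{ for all }k,\qquad\sum_{k=1}^\infty\sigma^k=\infty,\qquad\sum_{k=1}^\infty[\sigma^k]^2<\infty. \tag{7}$$

*Then, w.p.1, the iterates of Algorithm 1 satisfy*

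$$\mathbb E\{s(\lambda,\omega,\alpha)\}\big|_{\lambda=\lambda^k}=\nabla f(\lambda^k)\longrightarrow0,$$

*and every limit point of $\{\lambda^k\}_k$ is a stationary point of $f$.*

**Proof** In Section A of the appendix, we deduce from Lemma 1 that there are finite scalars $C$ and $L$ with the following properties for all $\lambda,\gamma\in\mathbb R^{|\mathcal L|}$.

(A.1) The function $f$ is differentiable at $\lambda$ and $\nabla f(\lambda)=\mathbb E\{s(\lambda,\omega,\alpha)\}$.

(A.2) We have $\|s(\lambda,\omega,\alpha)\|\le C$ w.p.1.

(A.3) We have $\|\nabla f(\lambda)-\nabla f(\gamma)\|\le L\,\|\lambda-\gamma\|$.

Since $\lambda^k$ is $\mathcal F^k$-measurable, we can condition on $\mathcal F^k$ and apply (A.1) and (A.2) at $\lambda=\lambda^k$. This gives $\mathbb E\{s^k\mid\mathcal F^k\}=\nabla f(\lambda^k)$ and $\|s^k\|\le C$ w.p.1. As $f$ is bounded and satisfies (A.3), the standard result proved in Section B of the appendix gives $\nabla f(\lambda^k)\to0$ w.p.1. Every limit point is then stationary because $\nabla f$ is continuous. $\square$

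As in the original theorem, the conclusion concerns the smoothed problem with fixed $\theta$ and $\epsilon$. It does not assert that the iterates are bounded or that their limit points are maxima.

The saving over the original proof lies in (A.3). Topaloglu (2008) bounds the expected distance between $s(\lambda,\omega,\alpha)$ and $s(\gamma,\omega,\alpha)$ on a common sample path. This takes five lemmas, including three case analyses and a six-piece formula for a distribution function, followed by a further induction. The theorem needs only the distance between the two expectations, and this is what we bound. We are then free to change variables in each expectation separately. After the substitution $z=\alpha-D(\lambda)$, the discontinuous part of the integrand no longer depends on $\lambda$.

## 4 CONCLUSIONS

We proved the convergence theorem for Algorithm 1 by writing the smoothed model in terms of spill. All interactions among legs and requests are contained in the function $S_\omega$, and the proof never needs to locate its kinks or estimate how often they are crossed.

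We did not try to optimize the constants. Our bound on $L$ involves $K/\epsilon$, so useful convergence rates would require good bounds on $K$ for particular networks. Another question is whether a similar identity holds in models with customer choice, where demand that is turned away from one itinerary may move to another.

## APPENDIX

### A PROOF OF (A.1)–(A.3)

The first two properties follow from bounded convergence.

**Proposition 2** *In the model of Section 1, (A.1) and (A.2) hold.*

**Proof** By (5), $R(\cdot,\omega,\alpha)$ is Lipschitz with a modulus $C$ that does not depend on $(\omega,\alpha)$. Together with (4), this gives (A.2). For fixed $\lambda$, w.p.1, the quotient

$$\frac{|R(\lambda+h,\omega,\alpha)-R(\lambda,\omega,\alpha)-s(\lambda,\omega,\alpha)\cdot h|}{\|h\|}$$

is at most $2C$ and tends to zero as $h\to0$. Its expectation therefore tends to zero, which gives (A.1). $\square$

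The third property follows by translating the cube.

**Proposition 3** *In the model of Section 1, (A.3) holds.*

**Proof** Fix $\omega$ and write $\mathbb E_\alpha$ for expectation over $\alpha$. We set $\nabla S_\omega=0$ wherever $S_\omega$ is not differentiable, so that $\nabla S_\omega$ is a Borel function with norm at most $K$. For $y\in\mathbb R^d$, let

$$G(y)=\mathbb E_\alpha\{\nabla S_\omega(\alpha-y)\}=\epsilon^{-d}\int_{\mathbb R^d}\nabla S_\omega(z)\,\mathbf 1(z+y\in Q)\,dz.$$

Moving $Q$ a distance $h$ along a coordinate axis changes its indicator function on a set of volume at most $2\epsilon^{d-1}h$. Changing one coordinate of $y$ at a time, we obtain

$$\|G(y)\|\le K,\qquad\|G(y)-G(y')\|\le\frac{2K}{\epsilon}\sum_{j=1}^d|y_j-y_j'|. \tag{8}$$

For each $\lambda$, there is no tie for almost every $\alpha$, so Lemma 1 lets us differentiate (5) by the chain rule. Using (4) and averaging over $\alpha$ gives

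$$\mathbb E_\alpha\{s(\lambda,\omega,\alpha)\}=\sum_{t=1}^\tau\big[r_t+a_t\cdot G_t(D(\lambda))\big]\,\nabla v_t(\lambda), \tag{9}$$

where $G_t$ consists of the $|\mathcal L|$ components of $G$ that belong to request $t$.

The functions $G$, $D$ and $\nabla v_t$ are bounded and Lipschitz, and $r_t$ and $a_t$ are bounded, all uniformly in $\omega$. Sums, products and compositions preserve the property of being bounded and Lipschitz. Hence (9) is Lipschitz in $\lambda$ with a modulus $L$ that does not depend on $\omega$. By (A.1) and the independence of $\alpha$ and $\omega$, the expectation of (9) over $\omega$ is $\nabla f(\lambda)$, which is therefore $L$-Lipschitz as well. $\square$

### B CONVERGENCE OF STOCHASTIC GRADIENT ASCENT

The remaining step does not involve revenue management. The original proof cites Bertsekas and Tsitsiklis (1996) for it, and we include an argument only to keep the paper self-contained.

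**Proposition 4** *Let $f:\mathbb R^n\to\mathbb R$ satisfy $|f|\le B$ and have an $L$-Lipschitz gradient. Let $\lambda^{k+1}=\lambda^k+\sigma^ks^k$, where $\lambda^k$ and $\sigma^k$ are adapted to a filtration $\{\mathcal F^k\}_k$. Suppose that, w.p.1, (7) holds and we have $\|s^k\|\le C$ and $\mathbb E\{s^k\mid\mathcal F^k\}=\nabla f(\lambda^k)$ for all $k$. Then $\nabla f(\lambda^k)\to0$ w.p.1.*

**Proof** Let $g_k=\|\nabla f(\lambda^k)\|$, which is at most $C$ w.p.1. Since $\nabla f$ is Lipschitz,

$$\sigma^k\,\nabla f(\lambda^k)\cdot s^k\le f(\lambda^{k+1})-f(\lambda^k)+\tfrac12LC^2[\sigma^k]^2.$$

For a positive integer $N$, the indicator $I_k=\mathbf 1(\sum_{j\le k}[\sigma^j]^2\le N)$ is $\mathcal F^k$-measurable and nonincreasing in $k$. We multiply the inequality by $I_k$ and sum over $k\le m$. All terms are then bounded, and the differences of $f$ telescope to at most $2B$. Taking expectations and letting $m\to\infty$ gives

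$$\mathbb E\Big\{\sum_{k=1}^\infty I_k\,\sigma^kg_k^2\Big\}\le2B+\tfrac12LC^2N.$$

By (7), w.p.1 there is an $N$ for which every $I_k$ equals one. Hence $\sum_k\sigma^kg_k^2<\infty$ w.p.1.

Let $\delta_k=LC\sigma^k$. Since $|g_{k+1}-g_k|\le\delta_k$, the mean value theorem gives

$$|g_{k+1}^3-g_k^3|\le3\,\delta_k\,(g_k+\delta_k)^2\le6\,\delta_k\,g_k^2+6\,\delta_k^3.$$

The right side is summable w.p.1, so $g_k^3$ converges, and so does $g_k$. The limit is zero because $\sum_k\sigma^kg_k^2<\infty$ while $\sum_k\sigma^k=\infty$. $\square$
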